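# The Bit Cost of Self-Classification in Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies how much communication the sensors of a network need in order to decide whether they are faulty. In the model of Fagnani, Fosson and Ravazzi, $N$ sensors measure a common scalar with one of two noise levels. As $N\to\infty$, consensus on real-valued messages attains the classification error $q$ of an oracle that knows the scalar. We take the scalar uniform in $[0,1)$ and consider arbitrary interactive protocols on a connected undirected graph, with point-to-point binary messages and no information carried by silence. We prove that error $q+\varepsilon$ requires $\Lambda-O(\log(2+\Lambda))$ bits per sensor, where $\Lambda$ is an explicit function of the graph and of $\varepsilon$. A protocol on one spanning tree uses $\Lambda+O(\log(2+\Lambda))$ bits when $\varepsilon\ge C(\log N)/N$, and $O(1+\Lambda)$ bits when $\varepsilon\ge C/N$. On the ring, $B$ bits per sensor leave an excess error of at least $c\,4^{-B}$, so bounded communication cannot reach $q$. On the square grid, a constant number of bits per sensor gives excess error of the optimal order $1/N$.

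## I. INTRODUCTION

A sensor can test its reliability by comparing its reading with what the rest of the network observes. In the model of [1], sensor $i$ measures $y_i=\theta+T_in_i$, where $\theta$ is unknown and $n_i$ is standard Gaussian noise. The noise level $T_i$ equals $\alpha$ for a working sensor and $\beta>\alpha$ for a faulty one. Each sensor has to determine its own type.

If $\theta$ were known, the best test would compare $|y_i-\theta|$ with a threshold, and would fail with a certain probability $q$. Theorem 1 of [1] gives $q$ as an asymptotic lower bound for maximum likelihood classification. The simulations in [1] show the Input Driven Consensus Algorithm (IDCA) approaching $q$ on complete graphs, circulant graphs, grids and random geometric graphs.

IDCA exchanges real numbers for an unlimited time. We ask how close to $q$ any algorithm can come when bits are counted. A typical reading is far from the threshold, so a typical sensor needs only a few digits of $\theta$. Rare sensors need many digits, and their positions are not known in advance. The cost of serving them turns out to separate the four architectures above.

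### A. Relation to prior literature

*1) Classification by consensus:* The journal version [2] proves, under assumptions on the weights and gains, that the error of IDCA tends to $q$ as $N\to\infty$. A model with additive faults is treated in [3]. To our knowledge, no trade-off between classification error and number of transmitted bits was known for the model of [1].

*2) Lower bounds on networks:* Ayaso, Shah and Dahleh [4] and Xu and Raginsky [5] use cuts to bound the time needed for all nodes to learn a common function of the data. Chattopadhyay, Radhakrishnan and Rudra [6] and Chattopadhyay and Rudra [7] bound the total communication of several functions on arbitrary graphs, in general up to polylogarithmic factors. Vaishampayan [8] studies the rate needed to assign one label to the whole data vector. In our problem each node has a different one-bit output, and no node is required to learn $\theta$.

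*3) Tools:* Our converse adds up cut bounds for successive digits through a telescoping sum of entropies, in the spirit of multilevel diversity coding [9]. The cuts come from components of consecutive breadth-first layers, familiar from [10]. Trees that are good at all scales, up to a constant factor, are constructed in [11], and our shortcutting step follows the idea of [12]. Comparing two numbers digit by digit until they differ is folklore.

### B. Contribution and outline of the paper

Our main result is a lower bound valid for every connected graph and every protocol of the class defined below. It has the correct leading constant whenever the cost is large and $\varepsilon\ge C(\log N)/N$. In that range, interaction and network coding give no first-order gain over forwarding digits along one well-chosen tree.

Section II gives the model and the lower bound. Section III presents the matching protocol. Section IV evaluates the bounds on the architectures of [1], and Section V lists open questions. The two theorems are proved in the Appendix.

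## II. PROBLEM STATEMENT

### A. The model

Let $G=(V,E)$ be a connected undirected graph with $N\ge2$ nodes. Node $i$ observes
$$y_i=\theta+T_in_i .$$
Here $\theta$ is uniform on $[0,1)$, $n_i\sim\mathsf N(0,1)$, and $T_i$ equals $\beta$ with probability $p\in(0,1)$ and $\alpha$ otherwise. All these variables are independent. We assume $0<\alpha<\beta$ and $(1-p)\beta>p\alpha$, and put
$$\kappa=\alpha^{-2}-\beta^{-2},\qquad \delta=\sqrt{\frac2\kappa\ln\frac{(1-p)\beta}{p\alpha}} .$$
The oracle label $T_i^\circ$ is $\alpha$ if $|y_i-\theta|<\delta$ and $\beta$ otherwise. Its error $q=\mathbb P(T_i^\circ\ne T_i)$ is the constant $q(p,\alpha,\beta)$ of [1].

Throughout, $\log$ is in base 2. The letters $c,C$ denote positive constants that depend only on $(p,\alpha,\beta)$ and may change from line to line.

### B. Protocols

The nodes may know $G$, and they share a random seed $W$ independent of the variables above. The *view* of a node consists of its measurement, $W$, and the messages it has received.

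A protocol has finitely or countably many time slots. Slot $t$ is assigned in advance to an *arc* $(u_t,v_t)$, that is, an ordered pair of adjacent nodes. In this slot $u_t$ sends to $v_t$ a binary string $m_t$ computed from its view. The string must belong to a prefix-free set determined by the view of $v_t$. That set may consist of the empty string alone. Thus links can stay idle at no cost, but silence cannot be used to signal.

Each node outputs a label $\widehat T_i\in\{\alpha,\beta\}$ as a function of its complete view. The class includes quantized versions of IDCA, and gossip schemes scheduled by $W$.

### C. Performance metrics and the lower bound

The *cost* and the *excess error* of a protocol are
$$B=\frac1N\sum_t\mathbb E|m_t|,\qquad e=\frac1N\sum_{i\in V}e_i,\qquad\text{where } e_i=\mathbb P(\widehat T_i\neq T_i)-q .$$
For $\varepsilon\in(0,1]$, let $B^\star(G,\varepsilon)$ be the infimum of $B$ over protocols with $e\le\varepsilon$. It is $+\infty$ if there is no such protocol.

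Fix any root $o\in V$, and call $\ell(v)=\mathrm{dist}(o,v)$ the *level* of $v$. For integers $a\ge0$ and $r\ge1$, the *slab* $[a,a+r]$ is the subgraph induced by the nodes with $a\le\ell(v)\le a+r$. An *$r$-band* is a connected component of such a slab that contains a node of level $a+r$.

Let $M(r)$ be the total number of $r$-bands. It measures the length of the network seen at resolution $r$. Define
$$\Lambda=\Lambda(G,\varepsilon)=\frac1N\sum_{k=1}^{K(\varepsilon)}M(2^k),\qquad K(\varepsilon)=\Big\lfloor\tfrac12\log\tfrac1\varepsilon\Big\rfloor ,$$
and put $\rho_k=k^{12}2^k$.

**Theorem 1:** For every connected graph and every root, the following hold.

1) Every protocol has $e\ge c/N$.

2) If $K\ge0$ is an integer with $4^Ke\le1$, then
$$B\ge\frac1N\sum_{k=1}^KM(\rho_k)-C. \tag{1}$$

3) For every $\varepsilon\in(0,1]$,
$$B^\star(G,\varepsilon)\ge\Lambda-12\log(1+\Lambda)-C. \tag{2}$$

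The idea is as follows. A group $S$ of sensors can compute about $\frac12\log|S|$ digits of $\theta$ from its own data. Its readings together with its correct labels reveal about $\log|S|$ digits. The missing digits must come from outside. We apply this to bands of all sizes at once, and show that no transmitted bit is counted twice.

### D. A naïve protocol

One can estimate $\theta$ and deliver $K(\varepsilon)+O(1)$ digits to every node. Delivery alone costs about $\frac12\log(1/\varepsilon)$ bits per sensor on any graph. By the usual rate-distortion argument, this cost is unavoidable if each node must output $\theta$ with mean square error $\varepsilon$ (compare [4], [5]). The next section shows that classification can be much cheaper.

## III. A DIGITS-ON-DEMAND PROTOCOL

### A. Description of the protocol

The protocol is parametrized by a spanning tree rooted at $o$ and an integer $K\ge1$ with $4^K\le N$. Let $\sigma(v)$ be the number of nodes in the subtree of $v$, including $v$. Put
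$$d_v=\min\{K,\lfloor\log\sigma(v)\rfloor\},\qquad D=\frac1N\sum_{v\ne o}d_v .$$
Fix a set $V_0$ of $4^K$ nodes that contains $o$ and is connected in the tree.

1) *Estimation.* Each $i\in V_0$ forms $\xi_i=\lfloor y_i+U_i\rfloor$, where the $U_i$ are independent and uniform on $[0,1)$. Partial sums are passed towards the root, an integer $x$ being encoded by a prefix code of length at most $2\log(1+|x|)+2$. The root projects $4^{-K}\sum_{i\in V_0}\xi_i$ onto $[0,1]$ and calls the result $\bar\theta$.

   Let $I_k\ni\bar\theta$ be the closed dyadic interval specified by the first $k$ binary digits of $\bar\theta$, with $1=0.11\ldots$. Sensor $i$ is *undecided after $k$ digits* if $I_k$ contains $y_i-\delta$ or $y_i+\delta$.

2) *Dissemination.* For $k=1,\dots,K$:
   - From the leaves upward, each $v\neq o$ with $d_v<k$ that has not yet said "stop" sends one bit to its parent. It says "more" if some sensor in its subtree is undecided after $k-1$ digits, and "stop" otherwise.
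   - From the root downward, digit $k$ is passed to each $v$ that has $d_v\ge k$ or has just said "more".

3) *Decision.* Let $\tilde\theta$ be the midpoint of $I_K$. Sensor $i$ outputs $\alpha$ if $|y_i-\tilde\theta|<\delta$, and $\beta$ otherwise.

These steps can be carried out locally. The intervals $I_k$ are nested, and $d_v$ does not increase away from the root. Hence a node can compute its bit from its own status and its children's present or past bits, and a parent always has the digit it must forward. A node that says "stop" already knows its output. A node that never does so receives all $K$ digits. In step 2, each receiver knows whether a bit is due.

### B. Cost and performance

**Theorem 2:**

1) For every rooted spanning tree and every $K\ge1$ with $4^K\le N$, the protocol satisfies
$$e\le C4^{-K},\qquad B\le D+4\min\{D,\,K4^K/N\}+C. \tag{3}$$
Both bounds also hold conditionally on each value of $\theta$.

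2) There is $C_0=C_0(p,\alpha,\beta)\ge1$ such that, for every connected graph and every root,
$$B^\star(G,\varepsilon)\le C(1+\Lambda)\qquad\text{if }\ C_0/N\le\varepsilon\le1, \tag{4}$$
$$B^\star(G,\varepsilon)\le\Lambda+12\log(1+\Lambda)+C\qquad\text{if }\ C_0(\log N)/N\le\varepsilon\le1. \tag{5}$$

In the range of (5), the two theorems give
$$\big|B^\star(G,\varepsilon)-\Lambda\big|\le12\log(1+\Lambda)+C ,$$
with $C$ independent of the graph. Unlike IDCA, the protocol relies on a tree prepared in advance.

## IV. EXAMPLES

In the circulant graph of range $h$, with $1\le h\le N/2$, two nodes of $\mathbb Z_N$ are adjacent when their cyclic distance is at most $h$. The ring is the case $h=1$.

**Corollary 3:** On the circulant graph of range $h$, every protocol satisfies
$$e\ge4^{-h(B+C)} .$$
Moreover, if $C_0(\log N)/N\le\varepsilon\le1$, then
$$\Big|B^\star(G,\varepsilon)-\frac1{2h}\log\frac1\varepsilon\Big|\le C .$$

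*Proof:* The largest level is $\ell_{\max}=\lceil\lfloor N/2\rfloor/h\rceil$. If $a\ge2$ and $a+r\le\ell_{\max}-2$, the slab $[a,a+r]$ consists of two bands. Hence $M(r)\ge N/h-7-2r$.

Put $\varepsilon'=\max\{e,1/N\}$ and $K=K(\varepsilon')$. Then $\sum_{k\le K}(7+2\rho_k)\le C4^K\le CN$, so (1) gives $B\ge\frac1{2h}\log(1/\varepsilon')-C$. Part 1 of Theorem 1 gives $e\ge c\varepsilon'$. Both lower bounds follow.

For the upper bound, take the path $0,h,2h,\dots$ and attach every other node $j\in\{0,\dots,N-1\}$ to $h\lfloor j/h\rfloor$. Leaves have $d_v=0$, so $D\le K/h$. Apply (3) with $K=K(\varepsilon)+O(1)$, as in the proof of (5). ∎

Thus, on circulant graphs of fixed range, no protocol of bounded cost has limiting error $q$. On the ring, classification is as expensive as telling every node the value of $\theta$, up to $O(1)$ bits per sensor.

**Corollary 4:** Let $\gamma>0$ and $\nu>1$. Suppose every ball of integer radius $1\le r\le\operatorname{diam}G$ has at least $\gamma r^\nu$ nodes. Then some protocol has $e\le C/N$ and cost bounded in terms of $(\gamma,\nu,p,\alpha,\beta)$.

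*Proof:* For even $r$, an $r$-band contains the ball of radius $r/2$ around any of its nodes of middle level. Each node lies in at most $r+1$ bands, so
$$M(r)\le\frac{(r+1)N}{\gamma(r/2)^\nu}.$$
Summing over $r=2^k$ bounds $\Lambda$. Use (4) with $\varepsilon=C_0/N$. The case $N<C_0$ is trivial. ∎

This covers square grids and tori. It also covers any family of bounded diameter, such as complete graphs and connected geometric graphs of fixed radius in the unit square. Among the four architectures of [1], only the circulant one needs unbounded cost.

## V. CONCLUDING REMARKS

With unrestricted messages, the bound $q$ of [1] is asymptotically attained [2]. We have shown that, once bits are counted, the price of approaching it is governed by the band count $\Lambda$.

Three questions remain open. For $\varepsilon$ between $C_0/N$ and $C_0(\log N)/N$, we determine $1+B^\star$ only up to a constant factor. We do not know whether a protocol as self-organized as IDCA can achieve these costs. Finally, wireless broadcast, where one transmission reaches all neighbors, calls for a different cost measure and is not treated here.

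## APPENDIX
## PROOFS OF THEOREMS 1 AND 2

The argument has five steps.

1. We record elementary facts about errors and bands.
2. We show that an accurately classified group must learn digits of $\theta$.
3. We add these requirements over all bands and prove Theorem 1.
4. We construct a spanning tree whose cost is controlled by $M$.
5. We analyze the protocol and prove Theorem 2.

Standard properties of entropy are used as in [13].

### 1) Preliminaries

Put $z_i=y_i-\theta$. Its density is bounded, and is bounded away from zero on compact sets. Given $(\theta,y,W)$, the log-odds of $T_i=\alpha$ equal $\kappa(\delta^2-z_i^2)/2$. Hence, for any labels that are functions of $(y,W)$,
$$e_i=\mathbb E\big[w(z_i)\mathbf 1\{\widehat T_i\ne T_i^\circ\}\big],\qquad w(z)=\tanh\frac{\kappa|z^2-\delta^2|}{4}. \tag{6}$$
In particular $e_i\ge0$. Moreover,
$$w(z)\le C\big||z|-\delta\big|\ \text{ on }\mathbb R,\qquad w(z)\ge c|z-\delta|\ \text{ on }[0,2\delta]. \tag{7}$$

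An arc $(u,v)$ *enters* a set $S$ if $v\in S$ and $u\notin S$. A path is *descending* if the level drops by one at each step.

**Lemma 5:**

(a) Every $r$-band has at least $r+1$ nodes, and every node lies in at most $r+1$ of them. Hence $M(r)\le N$.

(b) $M$ is non-increasing, and vanishes for $r>\operatorname{diam}G$.

(c) An arc enters at most one $r$-band. If it enters an $r$-band $S$ and an $r'$-band $S'$ with $r<r'$, then $S\subseteq S'$.

*Proof:* A band of the slab $[a,a+r]$ contains a descending path from level $a+r$ to level $a$. A node belongs to at most $r+1$ slabs of thickness $r$. This gives (a).

Each band of $[a,a+r+1]$ contains a band of $[a+1,a+r+1]$, and distinct bands give distinct ones. This gives (b).

Suppose $(u,v)$ enters a band of $[a,a+r]$. Then $u$ lies outside that slab. So either $\ell(u)=\ell(v)+1$ and the slab is $[\ell(v)-r,\ell(v)]$, or $\ell(u)=\ell(v)-1$ and the slab is $[\ell(v),\ell(v)+r]$. The arc determines which case occurs. The band is the component of $v$ in this slab, and it grows with $r$. ∎

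**Lemma 6:** Let $F:\{1,2,\dots\}\to[0,1]$ be non-increasing and eventually zero. Put $X=\sum_{k=1}^KF(2^k)$ and $Y=\sum_{k=1}^KF(\rho_k)$. Then
$$Y\le X\le Y+1+12\log(1+Y).$$

*Proof:* The first inequality follows from $\rho_k\ge2^k$. For the second, take an integer random variable $Z\ge0$ with $\mathbb P(Z\ge r)=F(r)$. Let $i$ and $j$ count the indices $1\le k\le K$ with $2^k\le Z$ and $\rho_k\le Z$, respectively. Then $X=\mathbb Ei$ and $Y=\mathbb Ej$.

If $j=K$, then $i\le j$. Otherwise $Z<\rho_{j+1}$, so $i\le j+1+12\log(j+1)$. Take expectations and apply Jensen's inequality. ∎

### 2) What a group of sensors must learn

Let $b_k$ be the $k$-th binary digit of $\theta$, and let $\theta_k=(b_1,\dots,b_k)$. Let $k_0$ be the least positive integer with $2^{1-k_0}\le\delta$. For nonempty $S\subseteq V$, write $e_S=|S|^{-1}\sum_{i\in S}e_i$.

**Lemma 7:** For $k\ge k_0$ and any labels that are functions of $(y,W)$,
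$$H(b_k\mid\theta_{k-1},y_S,W)\ge1-C|S|4^{-k}, \tag{8}$$
$$H(b_k\mid\theta_{k-1},y_S,\widehat T_S)\le C\Big(\frac{2^k}{|S|}+4^ke_S\Big)^{1/6}. \tag{9}$$

*Proof:* Let $\mu$ be the midpoint of the dyadic interval specified by $\theta_{k-1}$. Given $\theta_{k-1}$, the difference $\theta-\mu$ is uniform on $[-2^{-k},2^{-k})$, and $b_k=\mathbf 1\{\theta\ge\mu\}$.

Mutual information is at most the average divergence from any reference law. Using $\bigotimes_{i\in S}\mathsf N(\mu,T_i^2)$ as the reference,
$$I(b_k;y_S,W\mid\theta_{k-1})\le I(\theta;y_S\mid\theta_{k-1},T_S)\le\frac{|S|4^{-k}}{2\alpha^2\ln2}.$$
This proves (8).

For (9), put $\lambda=(2^k/|S|+4^ke_S)^{1/3}$. We may assume $\lambda<1$. Let $\eta=\lambda2^{-k}$, and call $i\in S$ a *witness* if $|y_i-\mu-\delta|\le\eta$. Every witness has $|z_i-\delta|\le2^{1-k}\le\delta$. We guess $b_k=1$ if more than half of the witnesses output $\alpha$, and $b_k=0$ otherwise.

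We set aside two events. The first is $|\theta-\mu|<2\eta$, which has probability at most $2\lambda$. For the second, note that given $\theta$ the number of witnesses is binomial with mean at least $c_1|S|\eta$, for a constant $c_1>0$. By Chebyshev's inequality, it falls below $c_1|S|\eta/2$ with probability at most $4/(c_1|S|\eta)$.

Outside these events, every witness has $|z_i-\delta|\ge\eta$, and its oracle label is $\alpha$ exactly when $b_k=1$. A wrong guess therefore requires at least $c_1|S|\eta/4$ witnesses to disagree with the oracle. By (7), this implies
$$\sum_{i\in S}w(z_i)\mathbf 1\{\widehat T_i\ne T_i^\circ\}\ge c|S|\eta^2 .$$
By (6) and Markov's inequality, this has probability at most $Ce_S/\eta^2$.

Altogether, the guess is wrong with probability at most
$$2\lambda+\frac{C2^k}{|S|\lambda}+\frac{C4^ke_S}{\lambda^2}\le C\lambda .$$
The binary entropy of $x$ is at most $2\sqrt x$, so Fano's inequality gives (9). ∎

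### 3) Adding the cuts: proof of Theorem 1

Let $\mathcal F_S^t$ be the $\sigma$-field generated by the views of the nodes of $S$ after slot $t$. It increases with both $S$ and $t$. Let $\mathcal F_S^\infty$ be generated by the complete views, and define
$$J_k(S)=H(b_k\mid\theta_{k-1},\mathcal F_S^0)-H(b_k\mid\theta_{k-1},\mathcal F_S^\infty).$$
Let $\mathcal S_k$ be the family of $\rho_k$-bands.

**Proposition 8:** For every protocol and every $K$,
$$\sum_{k=1}^K\sum_{S\in\mathcal S_k}J_k(S)\le NB .$$

*Proof:* Assume $B<\infty$. If $(u_t,v_t)$ does not enter $S$, then $\mathcal F_S^t=\mathcal F_S^{t-1}$. If it does, $\mathcal F_S^t$ is obtained by adjoining $m_t$. The chain rule, together with martingale convergence when there are infinitely many slots, gives
$$J_k(S)=\sum_{t:\ (u_t,v_t)\text{ enters }S}\Big[H(m_t\mid\theta_{k-1},\mathcal F_S^{t-1})-H(m_t\mid\theta_k,\mathcal F_S^{t-1})\Big]. \tag{10}$$
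Each bracket equals $I(b_k;m_t\mid\theta_{k-1},\mathcal F_S^{t-1})$ and is non-negative.

Fix $t$. By Lemma 5(c), the pairs $(k,S)$ for which slot $t$ appears in (10) can be listed as $(k_1,S_1),\dots,(k_j,S_j)$, with
$$k_1<\dots<k_j,\qquad v_t\in S_1\subseteq\dots\subseteq S_j .$$
The conditionings
$$(\theta_{k_1-1},\mathcal F^{t-1}_{S_1}),\ (\theta_{k_1},\mathcal F^{t-1}_{S_1}),\ (\theta_{k_2-1},\mathcal F^{t-1}_{S_2}),\ (\theta_{k_2},\mathcal F^{t-1}_{S_2}),\ \dots$$
thus form an increasing chain, along which the conditional entropy of $m_t$ does not increase. So the total contribution of slot $t$ is at most $H(m_t\mid\mathcal F^{t-1}_{\{v_t\}})$. By the prefix condition and Kraft's inequality, this is at most $\mathbb E|m_t|$. Sum over $t$. ∎

*Proof of Theorem 1:* We begin with part 2. For $k\ge k_0$, Lemma 7 gives
$$J_k(S)\ge1-C|S|4^{-k}-C(2^k/|S|)^{1/6}-C(4^ke_S)^{1/6}.$$
By Lemma 5(a), $\mathcal S_k$ has at most $N$ members, each of size at least $\rho_k+1$, and
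$$\sum_{S\in\mathcal S_k}|S|\le(\rho_k+1)N,\qquad\sum_{S\in\mathcal S_k}e_S\le Ne .$$
Summing over $S$, with Hölder's inequality for the last term, we obtain
$$\sum_{S\in\mathcal S_k}J_k(S)\ge M(\rho_k)-CN\Big[\rho_k4^{-k}+k^{-2}+(4^ke)^{1/6}\Big].$$
If $4^Ke\le1$, the bracket has a bounded sum over $k\le K$. The omitted indices $k<k_0$ contribute at most $k_0N$ to $\sum_kM(\rho_k)$. Proposition 8 now gives (1).

Part 3 follows from (1) with $K=K(\varepsilon)$, and from Lemma 6 with $F=M/N$.

For part 1, take $S=V$. The labels are functions of $(y,W)$, so the left side of (8) is at most the left side of (9). Hence
$$1-CN4^{-k}\le C(2^k/N+4^ke)^{1/6}.$$
Choose the least $k\ge k_0$ that makes the left side at least $1/2$. Then $4^k\le CN$, and so $N^{-1/2}+Ne\ge c$. This gives $e\ge c/N$ for all $N\ge N_0$, where $N_0$ is a constant.

For $N<N_0$, run the protocol on $N_0$ copies of the network that share $\theta$ and are otherwise independent. The excess error is unchanged and Lemma 7 still applies, so $e\ge c/(N_0N)$. ∎

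### 4) A spanning tree adapted to all scales

For a spanning tree rooted at $o$, let $Q(r)=|\{v\ne o:\sigma(v)\ge r\}|$.

**Proposition 9:** Every connected graph has a spanning tree rooted at $o$ such that
$$Q(\rho_k)\le M(2^k)+CN/k^2\qquad\text{for all }k\ge1 .$$

*Proof:* Put
$$s_k=k^32^k,\qquad R_k=k^62^k,\qquad L_k=k^3R_{k+1}.$$
We construct connected sets $A_1\supseteq A_2\supseteq\cdots$ containing $o$, such that every node is within distance $R_k$ of $A_k$. Choose $k^*$ with $R_{k^*}\ge N$, and set $A_k=\{o\}$ for $k\ge k^*$. For $k=k^*-1,\dots,1$, stage $k$ starts from $A=A_{k+1}$, performs the following two steps, and calls the result $A_k$.

*Step (a).* While some node $x$ has $\mathrm{dist}(x,A)>R_k$, follow a descending path from $x$ to the first node $x'$ with $\mathrm{dist}(x',A)\le s_k$. Call the part of the path before $x'$ a *strand*. Add to $A$ the strand and a shortest path from $x'$ to $A$.

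The starting nodes $x$ of this stage are more than $R_k$ apart. Their balls of radius $R_k/2$ are disjoint and have at least $R_k/2$ nodes each. Hence the step creates at most $2N/R_k$ strands, and adds at most $2Ns_k/R_k=2N/k^3$ other nodes.

*Step (b).* The *depth* of a node of $A$ is its distance from $A_{k+1}$ in the subgraph induced by $A$. While some $x\in A$ has depth greater than $3L_k$, add a shortest path in $G$ from $x$ to $A_{k+1}$. This adds at most $R_{k+1}$ nodes.

Just before such an addition, take the first $L_k$ nodes of a path realizing the depth of $x$. Their depths exceed $2L_k$ before the addition, and are at most $L_k+R_{k+1}\le2L_k$ after it. Depths never increase, so these sets are disjoint for different additions. Hence the step adds at most $NR_{k+1}/L_k=N/k^3$ nodes.

*The size of $A_k$.* The set $A_k\setminus\{o\}$ consists of the strands of stages $j\ge k$ and at most $\sum_{j\ge k}3N/j^3\le CN/k^2$ other nodes. There are at most $\sum_{j\ge k}2N/R_j\le4N/R_k$ such strands. Any two of them are more than $s_k$ apart, because the earlier one was in $A$ when the later one was created.

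Put $r=2^k$, and call $r+1$ consecutive nodes of one of these strands a *window*. The number of strand nodes exceeds the number of windows by at most $4Nr/R_k=4N/k^6$. Each window lies in an $r$-band with the same range of levels. At most $M(r)$ windows are alone in their band.

Consider a window that shares its band with another. The two belong to different strands, so they are more than $s_k$ apart. Since the band is connected, it contains at least $s_k/2$ nodes at distance less than $s_k/2$ from the given window. For different windows of the same slab, these sets of nodes are disjoint. The slabs of thickness $r$ have total size at most $(r+1)N$. So there are at most $2(r+1)N/s_k\le4N/k^3$ windows of this kind. Therefore
$$|A_k\setminus\{o\}|\le M(2^k)+CN/k^2. \tag{11}$$

*The tree.* Put $A_0=V$. For $k\ge0$ and $v\in A_k\setminus A_{k+1}$, let the parent of $v$ be the next node on a shortest path from $v$ to $A_{k+1}$ inside $A_k$. Following parents leads from $A_k$ to $A_{k+1}$ in at most $3L_k$ steps if $k\ge1$, and in at most $R_1=2$ steps if $k=0$. This defines a spanning tree rooted at $o$.

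For $k\ge1$, the number of nodes outside $A_k$ on any path to the root is at most
$$2+3\sum_{j=1}^{k-1}L_j\le7k^92^k .$$
Double counting gives $\sum_{v\notin A_k}\sigma(v)\le7k^92^kN$. Thus at most $7N/k^3$ nodes outside $A_k$ have $\sigma(v)\ge\rho_k$. Together with (11), this proves the claim. ∎

### 5) Proof of Theorem 2

For part 1, fix $\theta$ and condition on it throughout. The $\xi_i$ are independent, with mean $\theta$ and variance at most $\beta^2+1$, and $|\xi_i-y_i|\le1$.

Let $\bar\theta_i$ be the value of $\bar\theta$ obtained by replacing $\xi_i$ with $\theta$. For $i\notin V_0$, put $\bar\theta_i=\bar\theta$. Then $\bar\theta_i$ is independent of $y_i$, and
$$\mathbb E(\bar\theta_i-\theta)^2\le C4^{-K},\qquad |\bar\theta-\bar\theta_i|\le(\delta+2)4^{-K}\ \text{ whenever }|z_i|\le\delta+1. \tag{12}$$

*Error.* If $\widehat T_i\ne T_i^\circ$, then $\big||z_i|-\delta\big|\le|\tilde\theta-\theta|\le1$. By (12), this implies
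$$\big||z_i|-\delta\big|\le\Delta_i:=|\bar\theta_i-\theta|+C2^{-K}.$$
The variable $\Delta_i$ is independent of $z_i$, which has bounded density. So (6) and (7) give $e_i\le C\,\mathbb E\Delta_i^2\le C4^{-K}$.

*Cost of dissemination.* Suppose $i$ is undecided after $k<K$ digits. Then $|z_i|\le\delta+1$, and by (12), $y_i$ is within $C2^{-k}$ of $\bar\theta_i-\delta$ or $\bar\theta_i+\delta$. This has probability at most $C2^{-k}$.

The link from $v$ to its parent carries $d_v$ unrequested digits, at most one "stop", and two bits for each "more". By a union bound over the subtree, its expected load is at most
$$d_v+1+C\sum_{k=d_v+1}^K\sigma(v)2^{-k}\le d_v+C .$$
Indeed, the sum is empty if $d_v=K$, and otherwise $\sigma(v)<2^{d_v+1}$.

*Cost of estimation.* The partial sum sent by $v\in V_0\setminus\{o\}$ has at most $\min\{\sigma(v),4^K\}$ terms. By Jensen's inequality, its expected length is at most
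$$2\log\min\{\sigma(v),4^K\}+C\le4d_v+C .$$
Since $\sum_{v\in V_0\setminus\{o\}}d_v\le\min\{ND,K4^K\}$, this completes the proof of (3).

For part 2, take $K=K(\varepsilon)+j_0$, where the constant integer $j_0\ge1$ is large enough for (3) to give $e\le\varepsilon$. Put $C_0=4^{j_0}$, so that $4^K\le C_0/\varepsilon$. If $\varepsilon\ge C_0/N$, then $4^K\le N$. If $\varepsilon\ge C_0(\log N)/N$, then also $K4^K\le N$.

Use the tree of Proposition 9. Since $M\le N$,
$$\frac1N\sum_{k=1}^KQ(\rho_k)\le\Lambda+C .$$
Moreover $D=\frac1N\sum_{k=1}^KQ(2^k)$. Lemma 6 with $F=Q/N$ therefore gives
$$D\le\Lambda+12\log(1+\Lambda)+C .$$
Substituting in (3) proves (4) and (5). ∎
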